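# On the Existence of Optimal Stopping Rules under Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Offers $y_1,y_2,\dots$ arrive one at a time. They are independent, with a common distribution $F$ that has a finite mean. Looking at $n$ of them costs $a_n$, where $0\le a_1\le a_2\le\dots\to\infty$. A seller who stops after $n$ offers receives

$$(1)\qquad x_n=\max(y_1,\dots,y_n)-a_n\qquad\text{or}\qquad x_n=y_n-a_n,$$

according as earlier offers can or cannot be recalled. Among the rules that stop with probability one and have a well defined expected payoff, when is there a best one?

Chow and Robbins [1, Theorem 3] showed that there is one when $a_n=cn^\alpha$, under a moment condition on $F$. Here we find the exact limits of that theorem, first in the cost and then in the distribution. The answers are the same for both payoffs in (1).

An optimal rule exists for every $F$ if and only if either $a_n$ grows at least linearly, or, for some integer $k\ge2$, the increments $a_{kn}-a_n$ are eventually positive and, up to a constant factor, increasing no faster than linearly (Theorem 1). All the powers $n^\alpha$ qualify, and so does $\log n$, but some concave costs very close to $\sqrt n$ do not.

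An optimal rule exists for every cost if and only if $F$ is bounded above or satisfies a single inequality between its tail and its mean excess function (Theorem 2). The exponential and lognormal distributions qualify, while the normal and Poisson distributions do not.

Whenever one of these conditions fails we construct a problem whose value is finite and is not attained. Finally, for distributions that are unbounded in both directions and have a log-concave tail, we decide the question for each individual cost (Theorem 3). With standard normal offers and $a_n=(2\log n+\theta\log\log n)^{1/2}$ for large $n$, an optimal rule exists if and only if $\theta\le1$.

## 2. Existence without an integrable supremum

Throughout, $x_n$ is either of the payoffs (1), $y$ has distribution $F$, $E|y|<\infty$, and

$$m_n=\max(y_1,\dots,y_n),\qquad G(z)=P(y>z),\qquad H(z)=E(y-z)^+=\int_z^\infty G .$$

A *cost* is a sequence $0\le a_1\le a_2\le\dots\to\infty$. A *rule* is an almost surely finite stopping time $t\ge1$ for $\mathcal F_n=\sigma(y_1,\dots,y_n)$. Let $\mathcal C$ be the class of rules with $Ex_t^-<\infty$. For any other rule $Ex_t$ is $-\infty$ or undefined. The *value* is $V=\sup_{t\in\mathcal C}Ex_t\le\infty$, and $t\in\mathcal C$ is *optimal* if $Ex_t=V$. We write $V_N$ for the supremum over rules $t\le N$, and $E(Z;A)$ for the integral of $Z$ over $A$.

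If $y,y'$ are integrable and jointly distributed, the corresponding values satisfy

$$(2)\qquad V_N(y)\le V_N(y')+N\,E(y-y')^+ .$$

To see this, take independent copies of the pair $(y,y')$. Backward induction shows that observing both coordinates does not change either value. For $n\le N$ the first payoff exceeds the second by at most $\sum_{i\le N}(y_i-y_i')^+$, and (2) follows.

Put

$$(3)\qquad I=\Big\{K\in\mathbb R:\ \sum_n G(a_n+K)<\infty\Big\}.$$

By the Borel–Cantelli lemmas, $\limsup(y_n-a_n)=\inf I$ almost surely. Since $a_n$ increases to infinity, $\limsup(m_n-a_n)$ has the same value.

**Lemma 1.** *If $I$ is empty, some rule has $x_t\ge0$ and $Ex_t=\infty$.*

*Proof.* Here $y$ is unbounded above, so there is a finite function $f\ge0$ with $Ef(y_1)=\infty$. Stop at the first $n\ge2$ with $y_n-a_n\ge f(y_1)$. ∎

The existence theory of [1] assumes that $E\sup x_n^+<\infty$. The next lemma dispenses with this. We shall use the following consequence of [1, Lemmas 1 and 2]. Suppose that $(x_n)$ is any integrable adapted sequence with $E\sup x_n^+<\infty$. Given rules $t_1,\dots,t_i$, let $t_j'$ be the first $n$ with $E(x_{t_j}\mid\mathcal F_n)\le x_n$. Then $t'_j\le t_j$, and

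$$(4)\qquad \tau_i=\max(t_1',\dots,t_i')\quad\text{satisfies}\quad Ex_{\tau_i}\ge\max_{j\le i}Ex_{t_j}.$$

**Lemma 2.** *Let $c_1\le c_2\le\dots$ be constants, and put $d_n=a_n-c_n$ and $B_n=\sum_{k\le n}H(c_k)$. If*

$$(5)\qquad \sum_nG(c_n)<\infty,\qquad d_n\to\infty,\qquad \limsup B_n/d_n<1,$$

*then $V<\infty$ and an optimal rule exists.*

*Proof.* Choose $0<\theta<1$ and $C\ge0$ with $B_n\le\theta d_n+C$ for all $n$. In particular $d_n\ge-C/\theta$. Put $S_n=\sum_{k\le n}(y_k-c_k)^+$. The familiar bound $m_n\le c_n+S_n$ (cf. [5]) and independence give

$$(6)\qquad x_n\le S_n-d_n,\qquad ES_t=EB_t\le\infty\quad\text{for every rule }t.$$

We first show that $EB_t<\infty$ for $t\in\mathcal C$. Fix $\theta<\rho<1$. The event $A_k=\{y_i\le c_i\text{ for all }i\ge k\}$ is independent of $\{t\ge k\}$, and has probability at least $\rho$ for $k>k_0$, say. For $k\le N$, on $A_k\cap\{t\ge k\}$ we have $S_t=S_{t\wedge N}$, and therefore

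$$B_k\le\theta d_t+C\le Q,\qquad\text{where } Q=\theta(S_{t\wedge N}+x_t^-)+C .$$

Hence

$$\rho\,(EB_{t\wedge N}-B_{k_0})\le\sum_{k_0<k\le N}H(c_k)P(B_k\le Q)\le EQ=\theta EB_{t\wedge N}+\theta Ex_t^-+C .$$

As $\theta<\rho$, this bounds $EB_{t\wedge N}$ uniformly in $N$.

By (6), $S_t$ is integrable, and so is $d_t\le S_t+x_t^-$. Thus

$$(7)\qquad Ex_t\le EB_t-Ed_t\le C-(1-\theta)Ed_t\qquad(t\in\mathcal C),$$

and $V<\infty$.

Take $t_1\equiv1,t_2,t_3,\dots$ in $\mathcal C$ with $Ex_{t_i}\to V$. For $T=\max(t_1,\dots,t_i)$, the sequence $x_{n\wedge T}$ is bounded above by the integrable variable $S_T+C/\theta$. Applying (4) to this sequence, we find that the increasing rules $\tau_i$ belong to $\mathcal C$ and satisfy $Ex_1\le Ex_{\tau_i}\to V$.

By (7) the numbers $Ed_{\tau_i}$ are bounded. Fatou's lemma shows that $\tau=\lim\tau_i$ is almost surely finite and that $Ed_\tau<\infty$. Then $ES_\tau=EB_\tau<\infty$. Since $x_{\tau_i}\le S_\tau+C/\theta$, a second use of Fatou's lemma gives $Ex_\tau\ge V$. ∎

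**Corollary 1.** *The value is finite and attained in each of the following cases:*

(a) $\sum_nH(a_n-K)<\infty$ *for every $K$;*

(b) $\liminf a_n/n^\alpha>0$ *and $E(y^+)^{1/\alpha}<\infty$, where $0<\alpha\le1$.*

*Proof.* (a) Choose $K_n\to\infty$ so slowly that $\sum H(a_n-K_n-1)<\infty$, and set $c_n=\max_{k\le n}(a_k-K_k)$. Then $d_n=\min_{k\le n}(a_n-a_k+K_k)\to\infty$ and $B_n$ is bounded. Also $\sum G(c_n)<\infty$, because $G(z)\le H(z-1)$.

(b) Take $c_n=a_n/2$. The moment condition gives $\sum G(c_n)<\infty$ and $H(z)=o(z^{1-1/\alpha})$, so that $B_n=o(n^\alpha)$. ∎

For linear costs the sufficiency of a first moment is due to Robbins [3]. See also Ferguson and Klass [4], who examine the rules outside $\mathcal C$ by means of a generalized expectation. We use ordinary expectations only.

## 3. Two obstructions

An optimal rule can fail to exist because the seller is always tempted to wait a little longer.

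**Lemma 3.** *Suppose that*

$$(8)\qquad \sum_nH(a_n)<\infty,\qquad \prod_nP(y<a_n)>0,\qquad \sum_nG(a_n-\varepsilon)=\infty\ \text{ for all }\varepsilon>0.$$

*Then $V<\infty$ and no rule is optimal.*

*Proof.* The value is finite since $x_n\le\sum_k(y_k-a_k)^+$. With positive probability all the $x_n$ are negative. Hence for each $t\in\mathcal C$ there is an $\varepsilon>0$ with $P(x_t<-\varepsilon)>0$. On that event, continue until $y_n-a_n>-\varepsilon$, which almost surely happens. The new rule is strictly better. ∎

The second obstruction is of a different kind. Each further gain in expectation may require a remote gamble whose expected loss is very large, so that no rule in $\mathcal C$ can take all the gambles. We shall build such problems in Sections 4 and 5, using the following estimates.

**Lemma 4.** *Let $t\in\mathcal C$ and $N\ge1$. If $K>0$ and $\sum_{n>N}G(a_n-K)\le\frac12$, then*

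$$(9)\qquad K\,P(t>N)\le2E(x_t^-;\,t>N)+K\,P(m_N>a_{N+1}-K).$$

*If $V<\infty$, then*

$$(10)\qquad E(x_t\mid\mathcal F_N)\le V+m_N^++Ey^-\qquad\text{on }\{t>N\}.$$

*Proof.* The event $\{y_n\le a_n-K\text{ for all }n>N\}$ has probability at least $\frac12$ and is independent of $\mathcal F_N$. On its intersection with $\{t>N,\ m_N\le a_{N+1}-K\}$ we have $x_t\le-K$. This proves (9).

For (10), fix a history $h$ of $N$ offers, with maximum $m$, after which $t$ continues. Let $t_h$ be the rule that ignores the first $N$ offers and then behaves as $t$ does after $h$. For the same later offers, the payoff of $t$ after $h$ is at most $x_{t_h}+m^++y_{N+1}^-$. It follows that $t_h\in\mathcal C$ for almost every such $h$. Then $Ex_{t_h}\le V$, which gives (10). ∎

## 4. The costs for which an optimal rule always exists

**Definition.** A cost is *unstable* if for all $K>0$, $0<\varepsilon<1$ and real $R$ there is a random variable $w\ge0$, taking finitely many values, such that

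$$(11)\qquad Ew\le\varepsilon,\qquad P(w>0)\le\varepsilon,\qquad \sum_nP\big(w>(a_n-K)^+\big)\le\varepsilon,$$

and such that the problem without recall, with offers distributed as $w$, has value at least $R$.

**Lemma 5.** *For an unstable cost and either payoff, there is an $F$ with finite mean for which $V<\infty$ and no rule is optimal.*

*Proof.* (a) Consider first offers in a fixed interval $[0,z]$. Only rules with $Ex_t\ge-a_1$ matter, and these have $Ea_t\le z+a_1$. Since $x_t\le x_{t\wedge N}+z\,1_{\{t>N\}}$, we get $V-V_N\le z(z+a_1)/a_N$ for large $N$. Together with (2), this shows that on such offers $V$ is monotone in $y$ and continuous under convergence in mean.

(b) Put $W=1-a_1$ and $\eta_j=2^{-j}$. We construct finitely valued variables $0=y^{(0)}\le y^{(1)}\le\dots$ such that the problem with offers $y^{(j)}$ has value $W-\eta_j$. Given $y^{(j)}$, let $z_j$ be its largest value. Choose in turn an integer $n_j$, an integer $N_j\ge n_j$, and $\varepsilon_j>0$ such that

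$$(12)\qquad z_jP(y^{(j)}<z_j)^{n_j}\le\frac{\eta_j}8,\qquad a_{N_j}\ge\frac{2(|W|+z_j+a_{n_j}+1)}{\eta_j},\qquad N_ja_{N_j}\varepsilon_j\le\frac{\eta_j}{16}.$$

For $j\ge1$ we also require $N_j>N_{j-1}$ and $\varepsilon_j\le\varepsilon_{j-1}/2$.

Take $w$ as in the definition, with $K=a_{N_j}$, $\varepsilon=\varepsilon_j$ and $R=W$. Let $J$ equal $1$ with probability $\lambda$ and $0$ otherwise, with $J$, $w$ and the earlier variables independent. Put $y^{(j+1)}=\max(y^{(j)},Jw)$. By (a), its value is continuous in $\lambda$, equals $W-\eta_j$ at $\lambda=0$, and is at least $W$ at $\lambda=1$. Choose $\lambda$ so that the value is $W-\eta_{j+1}$.

Let $y=\lim y^{(j)}$. From (11), and since $a_{N_j}/2\ge z_j$,

$$(13)\qquad E(y-y^{(j)})\le2\varepsilon_j,\qquad G(z_j)\le2\varepsilon_j,\qquad \sum_{n>N_j}G(a_n-\tfrac12a_{N_j})\le2\varepsilon_j\le\tfrac12 .$$

Thus $y$ is integrable, and (2) and (a) give $\sup_NV_N(y)=W$.

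(c) Let $t\in\mathcal C$ for the offers $y$. By (9) with $K=a_{N_j}/2$, and by (12) and (13),

$$(14)\qquad a_{N_j}P(t>N_j)\le4E(x_t^-;\,t>N_j)+2N_ja_{N_j}\varepsilon_j\longrightarrow0 .$$

Since $x_N\ge-a_N$, we have $E(x_t;\,t\le N_j)\le W+a_{N_j}P(t>N_j)$. Letting $j\to\infty$ gives $Ex_t\le W$. Hence $V=W$.

(d) It remains to show that $Ex_t<W$. Fix $j$ and omit it from the subscripts. Let $\sigma$ be the first $i\le n$ with $y_i\ge z$, or $\sigma=n$ if there is none. On $\{t\le N\}$,

$$x_t\le x_{t\wedge\sigma}+(m_N-z)^++z\,1_{\{m_n<z\}} .$$

On $\{t>N\}$, by (10) and $x_{t\wedge\sigma}\ge-a_n$,

$$E(x_t\mid\mathcal F_N)\le x_{t\wedge\sigma}+(m_N-z)^++|W|+z+a_n .$$

By (2) and (13), $Ex_{t\wedge\sigma}\le W-\eta+2n\varepsilon$ and $E(m_N-z)^+\le2N\varepsilon$. Using (12), we obtain

$$Ex_t\le W-\tfrac34\eta+\tfrac12\eta\,a_NP(t>N).$$

For large $j$ this is less than $W$, by (14). ∎

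**Theorem 1.** *Fix a cost and either of the payoffs (1). An optimal rule exists for every $F$ with finite mean if and only if at least one of the following holds.*

(A) $\liminf a_n/n>0$.

(B) *There are integers $k\ge2$, $n_0\ge1$ and a constant $C$ such that $\Delta_n=a_{kn}-a_n$ satisfies*

$$(15)\qquad 0<\Delta_m\le C\Delta_n\qquad\text{and}\qquad\frac{\Delta_n}n\le C\,\frac{\Delta_m}m\qquad(n_0\le m\le n).$$

*Under (A) or (B), $V<\infty$ if and only if $\sum G(a_n)<\infty$. If both fail, there is an $F$ with finite mean for which $V$ is finite and is not attained.*

*Proof of sufficiency.* Under (A), apply Corollary 1(b) with $\alpha=1$.

Assume (B). If $I$ is empty, Lemma 1 applies. Suppose then that $K\in I$. Put

$$n_j=n_0k^j,\qquad A_j=a_{n_j},\qquad\delta_j=A_{j+1}-A_j,\qquad\varepsilon_j=k^jG(A_j).$$

By monotonicity, $\sum k^jG(A_j+K)<\infty$. Since $\delta_j\ge\delta_0/C>0$, any additive constant can be absorbed by a fixed shift of the index $j$. Therefore $\sum\varepsilon_j<\infty$, and so $\sum G(a_n)<\infty$. From $H(A_i)\le\sum_{l\ge i}\delta_lG(A_l)$ we get

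$$(16)\qquad \sum_{i\le j}k^iH(A_i)\le2\sum_{l\ge0}\varepsilon_l\,\delta_l\min(1,k^{j-l}).$$

If the $\delta_j$ are bounded, then $\sum k^iH(A_i)<\infty$. Another shift of the index verifies the hypothesis of Corollary 1(a).

If the $\delta_j$ are unbounded, they tend to infinity by (15). Set $c_n=A_j$ for $n_{j+1}\le n<n_{j+2}$, and $c_n=A_0$ for $n<n_1$. Then $\sum G(c_n)\le n_0k^2\sum\varepsilon_j<\infty$. For $n_{j+1}\le n<n_{j+2}$ we have $d_n\ge\delta_j$, while $B_n$ is at most $n_0k^2$ times the left side of (16). By (15), the ratio $\delta_l\min(1,k^{j-l})/\delta_j$ is at most $C$, and for fixed $l$ it tends to $0$ as $j\to\infty$. Dominated convergence gives $B_n/d_n\to0$, and Lemma 2 applies.

*Proof of necessity.* Suppose that (A) and (B) fail. We repeatedly use $1-(1-p)^r\ge rp/2$ for $rp\le1$.

*Case 1: $\limsup a_n/n>\kappa$ for some $0<\kappa\le1$.* Let $K,\varepsilon,R$ be given. Since (A) fails, there is an $r$ with $\varepsilon\kappa r/4-a_r\ge R$. Choose $l\ge r$ with $a_l\ge\kappa l\ge2K$. Let $w=\kappa l/2$ with probability $\varepsilon/l$, and $w=0$ otherwise. Only the terms with $n<l$ contribute to the sum in (11), so (11) holds. Stopping at the first positive offer, or at time $r$ if that is earlier, yields at least $\varepsilon\kappa r/4-a_r$. The cost is unstable, and Lemma 5 applies.

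In the remaining cases $a_n/n\to0$. Choose $M\ge1$ with $a_n\le Mn$ for all $n$, and define

$$(17)\qquad g(n)=\sup\Big\{\frac rl\,(a_l-a_r):\ 1\le r\le n,\ l\ge r\Big\}.$$

This is finite, positive and nondecreasing. For any $k\ge2$ and $m\le n$,

$$\Delta_m\le k\,g(n),\qquad\Delta_n\le a_{kn}-a_m\le\frac{kn}m\,g(m).$$

If $\Delta_n>g(n)/k$ for all large $n$, these inequalities would give (15). Consequently, for every $k\ge2$,

$$(18)\qquad a_{kq}-a_q\le g(q)/k\quad\text{for infinitely many }q .$$

*Case 2: $g$ is unbounded.* Given $K,\varepsilon,R$, put $\gamma=\varepsilon/(2M)$ and fix an integer $k\ge48/\gamma^3$. Take a large $q$ satisfying (18), and then $r\le q$ and $l\ge r$ with $(r/l)(a_l-a_r)\ge g(q)/2$. For large $q$, both $a_q$ and $a_l$ exceed $K$.

Let $w$ be the maximum of two independent variables. The first equals $a_l-K$ with probability $\gamma/l$, the second equals $a_q-K$ with probability $\gamma/q$, and each is otherwise $0$. They contribute to the sum in (11) only for $n<l$ and $n<q$ respectively, and (11) follows.

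Stop at the first time up to $r$ at which the offer is at least $a_l-K$. If there is none, stop at the first time $q+\sigma>q$ at which the offer is at least $a_q-K$. The expected payoff is at least

$$-K+\tfrac14\gamma\,g(q)-E(a_{q+\sigma}-a_q).$$

The variable $\sigma$ is geometric with success probability at least $\gamma/q$, so $E(1+\sigma/q)^2\le5/\gamma^2$. Use (18) when $q+\sigma\le kq$ and (17) otherwise. This gives

$$E(a_{q+\sigma}-a_q)\le\frac{g(q)}k+\frac{g(q)}k\,E(1+\sigma/q)^2\le\frac{6g(q)}{\gamma^2k}\le\tfrac18\gamma\,g(q).$$

The expected payoff is thus at least $\gamma g(q)/8-K$, which exceeds $R$ for large $q$. Again the cost is unstable.

*Case 3: $g\le g_\infty<\infty$.* By (18) there are $q_1,q_2,\dots$ with $a_{4^jq_j}-a_{q_j}\le4^{-j}g_\infty$. Let $F$ place mass $2^{-j-1}/q_j$ at $a_{q_j}-1/j$ for each $j\ge1$, and the remaining mass at $-1$. Its mean is finite, and $\sum_nP(y\ge a_n)\le\frac12$.

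Since $a_{2n}-a_n\le2g_\infty$, we have

$$\sum_{n\le q}(a_q-a_n)\le2g_\infty\sum_{n\le q}\lceil\log_2(q/n)\rceil\le4g_\infty q,$$

and hence $\sum H(a_n)<\infty$. Finally, for fixed $\varepsilon>0$ and all large $j$, the $j$th atom exceeds $a_n-\varepsilon$ for every $n\le4^jq_j$. So $\sum G(a_n-\varepsilon)\ge2^{j-1}$ for all large $j$. Thus (8) holds, and Lemma 3 completes the proof. ∎

Every convex cost satisfies (A). The cost $(\log n)^\beta$, $\beta>0$, satisfies (B) exactly when $\beta\ge1$. For the costs considered in [1] we obtain

**Corollary 2.** *If $a_n=cn^\alpha$ with $c,\alpha>0$, an optimal rule exists for every $F$ with finite mean. The value is finite if and only if $E(y^+)^{1/\alpha}<\infty$.*

The argument in [1] requires $E(y^+)^{1+1/\alpha}<\infty$. (The exponent appears in Theorem 3 there as $1+\alpha$, but Lemma 8, on which the proof rests, gives $1+1/\alpha$.)

**Corollary 3.** *Suppose that $b_n=a_{n+1}-a_n$ is nonincreasing. An optimal rule exists for every $F$ with finite mean if and only if*

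$$(19)\qquad \sup_{m\le n}\frac{m\,b_m}{n\,b_n}<\infty .$$

*Proof.* By concavity, $\Delta_n/n$ is nonincreasing and

$$0<(k-1)n\,b_{kn}\le\Delta_n\le(k-1)n\,b_n .$$

These facts make (B) equivalent to (19). Under (A), $b_n$ has a positive limit, so (19) holds then too. ∎

For example, fix $0<\alpha<1$ and integers $q_{j+1}>jq_j$. Put $a_1=1$ and $b_n=n^{\alpha-1}$, except that $b_n=(jq_j)^{\alpha-1}$ for $q_j<n\le jq_j$. This cost is concave and violates (19) along $m=q_j$, $n=q_j+1$. Some $F$ therefore has a finite value that is not attained. Since $a_n=O(n^\alpha)$, Lemma 1 shows that this $F$ has $E(y^+)^{1/\alpha}<\infty$.

On the other hand $a_n\ge nb_n$. Given any $\omega_n\to\infty$, we can thus make $a_n\ge n^\alpha/\omega_n$ for all large $n$ by letting the $q_j$ grow fast enough. So for $0<\alpha<1$ the lower bound on the cost in Corollary 1(b) cannot be relaxed by any factor tending to infinity, even among concave costs.

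## 5. The distributions for which an optimal rule always exists

For $F$ unbounded above, define the mean excess function and its running supremum by

$$\mu(z)=E(y-z\mid y>z)=\frac{H(z)}{G(z)},\qquad\mu^*(z)=\sup_{0\le u\le z}\mu(u)\quad(z\ge0).$$

The condition that will concern us is

$$(20)\qquad \sup_{z\ge0}\frac{G\big(z-\delta\mu^*(z)\big)}{G(z)}<\infty\quad\text{for some }\delta>0 .$$

Both $\mu^*$ and the ratio in (20) are bounded on bounded intervals.

**Lemma 6.** *Suppose that (20) fails and that $\mu^*$ is unbounded. For all $K>0$, $0<\varepsilon<1$ and real $R$ there is a finite sequence $2K\le a_1'\le\dots\le a_L'$ such that $\sum G(a_i'-K)\le2\varepsilon$ and the $L$-stage problem with payoffs $y_i-a_i'$ has value at least $R$.*

*Proof.* Put $\delta=\varepsilon/32$. There are arbitrarily large $z$ for which, with $M=\mu^*(z)$,

$$(21)\qquad G(z-\delta M)\ge\frac4{\delta\varepsilon}\,G(z).$$

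Choose $u\in[0,z]$ with $\mu(u)\ge M/2$. As $z\to\infty$, both $M$ and $u$ tend to infinity. Let the sequence $a'$ consist of $r=\lfloor\varepsilon/G(u)\rfloor$ terms equal to $u+K$, followed by $l=\lfloor\varepsilon/G(z)\rfloor$ terms equal to $z+K$. For large $z$, only the assertion about the value needs proof.

Let $v_i$ be the value of stopping among $i$ offers without cost or recall. Then $v_1=Ey$ and $v_{i+1}=v_i+H(v_i)$, as in [6]. Since $v_i\to\infty$, we may fix $i_0$ with $v_{i_0}\ge0$. We claim that for large $z$,

$$(22)\qquad v_l>b,\qquad\text{where } b=z-2\delta M .$$

Suppose not. Then $b\ge0$. As $H$ is decreasing, $\int_{v_i}^{v_{i+1}}dv/H(v)\ge1$ for each $i$. Also $(\log H)'=-1/\mu\le-1/M$ almost everywhere on $[0,z]$, and $H(b)\ge\delta M\,G(z-\delta M)$. Therefore, by (21),

$$l-i_0\le\int_0^b\frac{dv}{H(v)}\le\frac M{H(b)}\le\frac\varepsilon{4G(z)} .$$

This is false for large $z$, and (22) follows.

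Now accept the first of the initial $r$ offers that exceeds $u$. There is one with probability at least $\varepsilon/4$, and the conditional expected payoff is then $\mu(u)-K$. If there is none, stop optimally among the remaining $l$ offers. By (22), the expected payoff of this rule is at least

$$\frac{\varepsilon M}8-2\delta M-K=\frac{\varepsilon M}{16}-K,$$

which exceeds $R$ for large $z$. ∎

**Theorem 2.** *Fix an $F$ with finite mean and either of the payoffs (1). An optimal rule exists for every cost if and only if $F$ is bounded above or satisfies (20). In these cases $V<\infty$ if and only if $\sum G(a_n)<\infty$. In all other cases there is a cost for which $V$ is finite and is not attained.*

*Proof of sufficiency.* If $F$ is bounded above, Corollary 1(a) applies.

Assume (20). Since $\mu^*(z)\ge\mu(0)>0$, the ratio $G(z-1)/G(z)$ is bounded on the whole line. Hence $I$ is either empty or all of $\mathbb R$. In the first case Lemma 1 applies, so suppose $I=\mathbb R$. If $\mu^*$ is bounded, Corollary 1(a) applies, because $H=\mu G$.

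If $\mu^*$ is unbounded, let $c_n$ be the largest integer $c\ge0$ with $c+\delta\mu^*(c)\le a_n$, or $0$ if there is none. For large $n$ we have $d_n\ge\delta\mu^*(c_n)\to\infty$. Then $c_n+1\le a_n$, and maximality gives $c_n>a_n-\delta\mu^*(a_n)-1$. So $G(c_n)=O(G(a_n))$, and $\sum G(c_n)<\infty$. For every fixed $k_0$,

$$B_n\le B_{k_0}+\mu^*(c_n)\sum_{k>k_0}G(c_k).$$

Thus $B_n/d_n\to0$, and Lemma 2 applies.

*Proof of necessity.* Let $F$ be unbounded above and violate (20).

*Case 1: $\mu^*$ is bounded.* There are $z_j\ge0$, $j\ge1$, with $z_{j+1}\ge z_j+1$ and $G(z_j-1/j)\ge4^jG(z_j)$. In particular $G(z_j)\le4^{-j}$. Let the cost consist of successive blocks, the $j$th having $\lceil2^{-j}/G(z_j)\rceil$ terms equal to $z_j+1/j$.

Each $P(y\ge a_n)$ is at most $\frac14$. The $j$th block contributes at most $2^{1-j}$ to $\sum P(y\ge a_n)$, and at most $2^{1-j}\sup\mu^*$ to $\sum H(a_n)$. Once $2/j\le\varepsilon$, it contributes at least $2^j$ to $\sum G(a_n-\varepsilon)$. Hence Lemma 3 applies.

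*Case 2: $\mu^*$ is unbounded.* Put $N_0=1$, $a_1=0$, $W=Ey+1$ and $\eta_j=2^{-j}$. We extend the cost block by block so that

$$(23)\qquad V_{N_j}=W-\eta_j .$$

Suppose this has been done up to $N=N_j$. The variable

$$Z_j=|W|+m_N^++Ey^-+|x_N|$$

is integrable. Choose $K_j$, at least as large as $1$, $a_N$ and the earlier $K_i$, such that

$$(24)\qquad K_jP(m_N>K_j)\le\tfrac12,\qquad E(Z_j;A)\le\tfrac12\eta_j\ \text{ whenever }P(A)\le1/K_j .$$

Take $a'_1,\dots,a'_L$ from Lemma 6 with $K=K_j$, $\varepsilon=2^{-j-3}$ and $R=W$. Set $N_{j+1}=N+L$ and $a_{N+i}=a_i'+\lambda$, where $\lambda\ge0$. Then $V_{N+L}$ is continuous in $\lambda$ and is at least $W$ at $\lambda=0$. It tends to $V_N$ as $\lambda\to\infty$, since

$$V_N\le V_{N+L}\le V_N+E(m_{N+L}-y_N-\lambda)^+ .$$

So $\lambda$ can be chosen to give (23) for $j+1$. The resulting sequence is a cost, because $K_{j+1}\ge a_{N_{j+1}}\ge2K_j$.

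By construction, $\sum_{n>N_j}G(a_n-K_j)\le\frac12$ and $a_{N_j+1}-K_j\ge K_j$. Let $t\in\mathcal C$. By (9) and (24), $K_jP(t>N_j)\le1$ for all large $j$. For these $j$,

$$(25)\qquad Ex_{t\wedge N_j}+E(Z_j;\,t>N_j)\le W-\tfrac12\eta_j .$$

The left side is at least $E(x_t;\,t\le N_j)$. Letting $j\to\infty$ gives $Ex_t\le W$, and so $V=W$ by (23). Now (10) shows that the left side of (25) is in fact at least $Ex_t$. Hence $Ex_t<W$, and no rule is optimal. ∎

Direct computation shows that (20) holds for the exponential, gamma, geometric and lognormal distributions, and for Pareto distributions with finite mean. It fails for the normal and Poisson distributions, where $G(z-1)/G(z)$ is unbounded. It also fails for the very heavy tail $G(z)\sim1/(z\log^2z)$, where $\mu(z)/z\to\infty$.

Conditions of a related kind, comparing a tail with its integral, occur in the work of de Haan and Ridder [7] on sample extremes. For the payoff $(y_1+\dots+y_n)/n$, the question of whether an optimal rule terminates was studied by Klass [8].

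## 6. Application to normal offers

Theorem 2 says that some costs admit no optimal rule when the offers are normal. We now determine which ones.

**Theorem 3.** *Suppose that $F$ has a finite mean, that $0<G(z)<1$ for all $z$, and that $\log G$ is concave. For any cost and either payoff, an optimal rule fails to exist if and only if the set $I$ in (3) has a least element.*

*Proof.* By concavity, $G(z+h)/G(z)$ is nonincreasing in $z$ for each $h>0$, and hence so is $\mu$. If this ratio equals $\rho<1$, then $\mu(z)\le h(1+\rho+\rho^2+\dots)$. Taking $h=\mu(z)/2$, we obtain

$$(26)\qquad G\big(z+\tfrac12\mu(z)\big)\ge\tfrac12G(z).$$

If $I$ is empty, use Lemma 1. If $I=\mathbb R$, use Corollary 1(a). Otherwise we may translate $y$ so that $\inf I=0$. If $0\in I$, then (8) holds, since $G$ is continuous and less than $1$ and $H(a_n)\le\mu(0)G(a_n)$. By Lemma 3 no rule is optimal.

There remains the case $I=(0,\infty)$. Here $\limsup x_n=0$, and $E\sup x_n^+\le1+\sum H(a_n+1)<\infty$. Let

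$$\beta_n=\operatorname{ess\,sup}\{E(x_t\mid\mathcal F_n):\ t\in\mathcal C,\ t\ge n\}.$$

It is standard [2, Chapter 4] that $\beta_n=\max[x_n,E(\beta_{n+1}\mid\mathcal F_n)]$ and $E\beta_1=V$. Let $s\le\infty$ be the first $n$ with $x_n=\beta_n$, so that $\beta_{s\wedge n}$ is a martingale.

One can always wait for a payoff above $-\varepsilon$, so $\beta_n\ge0$. Also $E\beta_n\le E\sup_{k\ge n}x_k^+\to0$. It follows that

$$(27)\qquad \beta_n=E\big(x_s1_{\{s<\infty\}}\mid\mathcal F_n\big)\qquad\text{on }\{s\ge n\}.$$

Thus $s$ is optimal provided that $P(s=\infty)=0$, and we now prove this.

The function $\sum_{k>n}G(a_k+z)$ is continuous in $z>0$ and decreases from $\infty$ to $0$. Choose $z_n>0$ at which it equals $\frac18$. With probability at least $1-e^{-1/8}>\frac1{16}$, some $k>n$ has $y_k-a_k>z_n$. Use the single threshold $z_n$ (cf. [9]) up to a distant deadline, and afterwards wait for a payoff above $-\varepsilon$. This shows that $\beta_n\ge z_n/16$.

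In the other direction, for all $k\ge n$,

$$x_k\le x_n^++z_n+\sum_{i>n}(y_i-a_i-z_n)^+ .$$

The last sum is independent of $\mathcal F_n$ and has mean at most $\mu(a_n)/8$. Writing $p_n=P(s<\infty\mid\mathcal F_n)$, we deduce from (27) that on $\{s\ge n\}$,

$$\beta_n\le p_n(x_n^++z_n)+\tfrac18\mu(a_n)\le17p_n\beta_n+\tfrac18\mu(a_n).$$

Almost surely on $\{s=\infty\}$, Lévy's zero-one law gives $p_n\to0$, and therefore $x_n\le\beta_n\le\mu(a_n)/4$ for all large $n$. But $\sum G(a_n)=\infty$, so (26) and the Borel–Cantelli lemma show that almost surely $x_n>\mu(a_n)/2$ infinitely often. Hence $P(s=\infty)=0$. ∎

In particular, let the offers be standard normal, and let $a_n=(2\log n+\theta\log\log n)^{1/2}$ for all large $n$. The usual estimate of the normal tail shows that $G(a_n+K)$ has the exact order

$$n^{-1}(\log n)^{-(1+\theta)/2}\,e^{-Ka_n}.$$

So $\inf I=0$ for every $\theta$, and $0\in I$ exactly when $\theta>1$. The value is always finite, and with or without recall it is attained if and only if $\theta\le1$.

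## References

[1] CHOW, Y. S., and H. ROBBINS: On optimal stopping rules. Z. Wahrscheinlichkeitstheorie verw. Gebiete **2**, 33–49 (1963).

[2] CHOW, Y. S., H. ROBBINS and D. SIEGMUND: Great expectations: The theory of optimal stopping. Houghton Mifflin 1971.

[3] ROBBINS, H.: Optimal stopping. Amer. Math. Monthly **77**, 333–343 (1970).

[4] FERGUSON, T. S., and M. J. KLASS: House-hunting without second moments. Sequential Analysis **29**, 236–244 (2010).

[5] LAI, T. L., and H. ROBBINS: Maximally dependent random variables. Proc. Nat. Acad. Sci. USA **73**, 286–288 (1976).

[6] MOSER, L.: On a problem of Cayley. Scripta Math. **22**, 289–292 (1956).

[7] DE HAAN, L., and G. RIDDER: Stochastic compactness of sample extremes. Ann. Probab. **7**, 290–303 (1979).

[8] KLASS, M. J.: Properties of optimal extended-valued stopping rules for $S_n/n$. Ann. Probab. **1**, 719–757 (1973).

[9] SAMUEL-CAHN, E.: Comparison of threshold stop rules and maximum for independent nonnegative random variables. Ann. Probab. **12**, 1213–1216 (1984).
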